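# The Worst-Case Price of Not Knowing Change Rates in Polite Freshness Crawling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal freshness crawl scheduling takes every page's change rate as input, although a crawler knows these rates only roughly, if at all. We determine how much this knowledge is worth in the standard model of Poisson changes, fixed Poisson crawl rates, a request budget and per-host politeness constraints. With freshness weighted by importance and measured on a scale from 0 to 1, the answer is at most $\varphi^{-5}\approx0.0902$, where $\varphi$ is the golden ratio. The heuristic PoliteImportanceCrawl, which ignores change rates, is always within this additive distance of the optimum, and no schedule that ignores them has a better worst-case guarantee. More generally, suppose that each rate is known to lie in an interval whose endpoints differ by a factor $K$. For every $K$ we find the exact worst-case loss $\Gamma(K)$ and give an algorithm, RobustLambdaCrawl, that attains it. The algorithm returns the optimal schedule when $K=1$ and PoliteImportanceCrawl's schedule when nothing is known.

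**CCS CONCEPTS:** Information systems → Web crawling

**KEYWORDS:** Web crawling; politeness constraint; minimax regret; proportional fairness

## 1 INTRODUCTION

A search engine keeps its index fresh by downloading pages repeatedly, within its own request budget and the limits set by hosts. The best use of these resources depends on how important each page is and how often it changes. The search engine defines importance itself. Change rates have to be estimated from the very crawls being scheduled, and for a new page there may be no data at all.

Kolobov, Peres, Lubetzky and Horvitz [10] give two algorithms for this setting. PoliteBinaryLambdaCrawl is optimal when change rates are known exactly. PoliteImportanceCrawl uses no change rates, and is proved optimal when all pages have the same *value ratio* of importance to change rate. It also performs well in their experiments, where that condition fails. How badly can it do? And what should a crawler do in the usual case, when it knows something about the change rates but not everything?

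We answer both questions in the model of [10], where a schedule is a fixed vector of Poisson crawl rates. All losses are additive and are expressed as fractions of the total importance. Our contributions are:

- **The exact price of imprecision.** If each change rate lies in a known interval of ratio $K$, RobustLambdaCrawl loses at most an explicit amount $\Gamma(K)$. No smaller bound holds across instances for any scheduler (Theorem 3.1). For example, knowing each rate within a factor of 2 in either direction costs at most 3.9%. For that input, the known sensitivity bound [12] allows a loss of 100%.
- **An unconditional guarantee for the heuristic.** PoliteImportanceCrawl loses at most $\varphi^{-5}\approx9.02\%$ for all change rates, and at most $\Gamma(K)$ if value ratios vary by a factor of at most $K$. When the hosts' most important pages together carry a vanishing share of the importance, it is asymptotically the only schedule with the smallest worst-case loss (Theorem 3.6). We also find its exact worst-case freshness as a function of the optimal freshness (Theorem 3.7).
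- **A general principle.** For bounded concave freshness curves and convex constraints, the worst-case price of uncertainty is determined by instances with only two kinds of pages (Theorem 3.8). This covers overlapping host and IP constraints, as well as evenly spaced crawls.

## 2 BACKGROUND AND ASSUMPTIONS

### 2.1 Freshness Crawl Optimization

The page set $W=\{1,\dots,n\}$ is partitioned into hosts $S_1,\dots,S_m$. Page $i$ has importance $\mu_i>0$ and Poisson change rate $\Delta_i>0$. Write $M=\sum_i\mu_i$ and $M_h=\sum_{i\in S_h}\mu_i$. Host $h$ has a politeness constraint $R_h\in(0,\infty]$. The crawler has a finite budget $R$ with $0<R\le\sum_hR_h$. The feasible schedules are

$$Q=\Big\{\vec\rho\ge0:\ \sum_{i\in W}\rho_i\le R,\quad \sum_{i\in S_h}\rho_i\le R_h\ \text{ for all }h\Big\}.$$

A page that changes at rate $\Delta$ and is crawled at Poisson rate $\rho$ is fresh for a fraction $f(\rho,\Delta)=\rho/(\rho+\Delta)$ of the time [2]. Scaling both arguments by the same factor leaves $f$ unchanged. The value and the loss of a schedule are

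$$F(\vec\rho;\vec\Delta)=\sum_i\mu_if(\rho_i,\Delta_i),\qquad \mathrm{Loss}(\vec\rho;\vec\Delta)=\max_{\vec\sigma\in Q}F(\vec\sigma;\vec\Delta)-F(\vec\rho;\vec\Delta).$$

### 2.2 PoliteImportanceCrawl

PoliteImportanceCrawl [10] divides the budget in proportion to importance. It caps each overloaded host at its constraint, divides that host's allowance in proportion to importance, and repeats on the remaining hosts. Each round raises the rate per unit of importance on the remaining hosts. Its output is therefore

$$\rho_i^\circ=\mu_i\min\{c,\ R_h/M_h\}\qquad(i\in S_h),\tag{1}$$

where $c$ makes the rates sum to $R$. Every coordinate is monotone in $c$, so this condition determines $\vec\rho^{\,\circ}$.

## 3 ROBUST CRAWL UNDER POLITENESS CONSTRAINTS

We first state the problem and the algorithm, then prove the algorithm's guarantee, and finally apply it to PoliteImportanceCrawl.

### 3.1 The Formal Model

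**Problem 1** (Crawl scheduling with uncertain change rates).

*Input:* the importances, hosts and constraints of Section 2.1, and an interval $[a_i,b_i]\subseteq[0,\infty]$ for each page that contains its unknown rate $\Delta_i\in(0,\infty)$.

*Output:* a schedule $\vec\rho\in Q$ whose loss is small for every $\vec\Delta$ consistent with the intervals.

The *uncertainty* of page $i$ is $K_i=b_i/a_i\in[1,\infty]$. With $t_+=\max\{t,0\}$, define

$$\Gamma(K)=\max_{u>0}\ u\left(\sqrt{\frac{K-1}{u+K}}-\sqrt{\frac{u}{u+1}}\right)_+^2,\tag{2}$$

where the first root is read as 1 when $K=\infty$.

The function $\Gamma$ is nondecreasing, and positive for $K>1$. The expression in (2) is at most $u(\sqrt{K-1}-\sqrt u)_+^2$, so $\Gamma(K)\le(K-1)^2/16$. For $K=\infty$, substituting $s=\sqrt{u/(u+1)}$ gives

$$\gamma:=\Gamma(\infty)=\max_{0<s<1}\frac{s^2(1-s)}{1+s}=\varphi^{-5}=\frac{5\sqrt5-11}{2}.\tag{3}$$

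Indeed, the derivative vanishes only when $s^2+s=1$, that is, at $s=1/\varphi$, and the value there is $s^5$.

### 3.2 The Approach

When change rates are known, Lagrange multipliers act as prices for crawl requests, and each page buys the rate that maximizes its weighted freshness minus its cost. We keep the prices and change the purchasing rule:

1. At price $\pi$, page $i$ buys the largest rate that comes within $\mu_i\Gamma(K_i)$ of the best purchase for *every* change rate in its interval. The main step of the proof shows that such a rate exists.
2. Prices are set so that the budget is spent and no host is overloaded.

The purchased rate has a closed form. Let

$$X_\varepsilon(d)=\begin{cases}\sqrt d-d+\tfrac12\Big(\varepsilon+\sqrt{\varepsilon^2+4\varepsilon\sqrt d}\Big),&0\le d\le1,\\[4pt] \tfrac12\Big(1+\varepsilon-d+\sqrt{(1+\varepsilon-d)^2+4\varepsilon d}\Big),&1\le d<\infty,\end{cases}$$

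and $X_\varepsilon(\infty)=\varepsilon$. With $\varepsilon_i=\Gamma(K_i)$, the *demand* of page $i$ is

$$D_i(\pi)=\frac{\mu_i}{\pi}\min\Big\{X_{\varepsilon_i}\Big(\frac{\pi a_i}{\mu_i}\Big),\ X_{\varepsilon_i}\Big(\frac{\pi b_i}{\mu_i}\Big)\Big\}.\tag{4}$$

> **Algorithm 1: RobustLambdaCrawl**
>
> **Input:** an instance of Problem 1. **Output:** crawl rates $\vec\rho$.
>
> 1. For each host with $R_h<\infty$, find $\theta_h>0$ such that $\sum_{i\in S_h}D_i(\theta_h)=R_h$. For the other hosts, set $\theta_h\leftarrow0$.
> 2. Find $\lambda>0$ such that $\sum_h\sum_{i\in S_h}D_i(\max\{\lambda,\theta_h\})=R$.
> 3. For each $h$ and $i\in S_h$, set $\pi_i\leftarrow\max\{\lambda,\theta_h\}$ and $\rho_i\leftarrow D_i(\pi_i)$.
> 4. Return $\vec\rho$.

### 3.3 Correctness

**Theorem 3.1.**

*(a) Algorithm 1 returns $\vec\rho\in Q$ such that $\mathrm{Loss}(\vec\rho;\vec\Delta)\le\sum_i\mu_i\Gamma(K_i)$ for every $\vec\Delta$ consistent with the intervals.*

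*(b) For every $K\in(1,\infty]$ and $\delta>0$, there is an instance with all $K_i=K$ on which every schedule, even a randomly chosen one, has expected loss at least $(\Gamma(K)-\delta)M$ for some consistent $\vec\Delta$.*

The proof measures uncertainty by how much can be gained from treating two indistinguishable kinds of pages differently.

**Definition 3.2.** A *freshness curve* is a continuous, concave, nondecreasing function $g:[0,\infty)\to[0,1]$. The *pair gap* $\kappa(\mathcal G)$ of a family $\mathcal G$ of such curves is the supremum of

$$T=p\,[g(r)-g(x)]-(1-p)\,[\tilde g(x)-\tilde g(s)]\tag{5}$$

over $g,\tilde g\in\mathcal G$ and $0\le s<x<r$, where $p$ is defined by $x=pr+(1-p)s$.

A small pair gap means that one price approximately supports all the curves at once.

**Lemma 3.3.** *Let $\varepsilon>0$ satisfy $\varepsilon\ge\kappa(\mathcal G)$. For $x>0$, put*

$$P(x)=\inf_{g\in\mathcal G,\ 0\le s<x}\frac{g(x)-g(s)+\varepsilon}{x-s}.\tag{6}$$

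*Then $g(\sigma)-g(x)\le\varepsilon+P(x)(\sigma-x)$ for all $g\in\mathcal G$ and $\sigma\ge0$.*

*Proof.* For $\sigma\le x$, this is immediate from (6). Let $\sigma=r>x$, and take any $\tilde g\in\mathcal G$ and $0\le s<x$. The inequality $T\le\varepsilon$ can be written as

$$p\,[g(r)-g(x)-\varepsilon]\le(1-p)\,[\tilde g(x)-\tilde g(s)+\varepsilon].$$

Divide by $p(r-x)=(1-p)(x-s)$ and take the infimum over $\tilde g$ and $s$. ∎

Next we compute the pair gap in the Poisson model.

**Lemma 3.4.** *If $b/a=K>1$, the family of curves $f(\cdot,\Delta)$ with $\Delta\in[a,b]\cap(0,\infty)$ has pair gap at most $\Gamma(K)$. For each $K$, equality holds for some such interval.*

*Proof.* Take $g=f(\cdot,d_1)$ and $\tilde g=f(\cdot,d_2)$, with $d_1$ and $d_2$ within a factor $K$ of each other. Scale so that $x=1$, and assume $T>0$. We simplify this configuration without decreasing $T$.

*Step 1: we may assume $d_1<d_2$.* Direct calculation gives

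$$T=p(r-1)\,[k(r,d_1)-k(s,d_2)],\qquad k(t,d)=\frac{d}{(t+d)(1+d)}.$$

Moreover,

$$\frac{k(t,1/d)}{k(t,d)}=\frac{t+d}{td+1},\qquad (t+d)-(td+1)=(t-1)(1-d).$$

Since $r>1>s$, replacing any $d_j<1$ by $1/d_j$ increases $T$. After these replacements the rates are still within a factor $K$, because $\big||\ln d_1|-|\ln d_2|\big|\le|\ln d_1-\ln d_2|$. So assume $d_1,d_2\ge1$.

The function $k$ decreases in $t$, and $k(1,\cdot)$ decreases on $[1,\infty)$. If $d_1\ge d_2$, then

$$k(r,d_1)\le k(1,d_1)\le k(1,d_2)\le k(s,d_2),$$

contradicting $T>0$.

*Step 2: we may assume $s=0$.* For $t,t'\ge s$,

$$f(t,d)-f(t',d)=\frac d{d+s}\,\big[f(t-s,d+s)-f(t'-s,d+s)\big].$$

Subtract $s$ from the three crawl rates and add $s$ to both change rates. This preserves $p$ and keeps the ratio of the change rates in $(1,K]$. Write (5) for the new configuration as $G_1-G_2$, with its two terms $G_1,G_2\ge0$. The factors $c_j=d_j/(d_j+s)$ satisfy $c_1\le c_2\le1$, so

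$$0<T=c_1G_1-c_2G_2\le c_1(G_1-G_2)\le G_1-G_2.$$

*Step 3: optimization.* Rescale to $x=1$, so that $r=1/p$, and write $d_1=1/u$. Put $A=(K-1)/(u+K)$ and $B=u/(u+1)$. Since $d_2\le K/u$,

$$\begin{aligned}T&\le p\Big[\frac u{u+p}-\frac u{u+1}\Big]-(1-p)\frac u{u+K}\\ &=u\Big[A+B-\frac u{u+p}-\frac{A(u+p)}{u+1}\Big].\end{aligned}$$

The identity uses $(1-A)(1-B)=1/(u+K)$.

If $A\le B$, the last bracket is nondecreasing in $p\in(0,1]$ and vanishes at $p=1$, contradicting $T>0$. Hence $A>B$, and the AM–GM inequality gives

$$T\le u(\sqrt A-\sqrt B)^2\le\Gamma(K).$$

For equality, take the maximizer $u$ in (2), the interval $[1/u,K/u]$, and $p=\sqrt{u(u+1)/A}-u$. This $p$ lies in $(0,1)$ because $B<A\le1$. Use $s=0$, $x=1$, $d_1=1/u$ and $d_2=K/u$, letting $d_2\to\infty$ if $K=\infty$. ∎

Let $P_i$ be the function (6) for page $i$'s family of curves, with $\varepsilon=\varepsilon_i$. The demand (4) is the inverse of $\mu_iP_i$.

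**Lemma 3.5.** *If $K_i>1$, then $D_i$ is a continuous, strictly decreasing bijection of $(0,\infty)$. For all $\pi>0$, we have $\mu_iP_i(D_i(\pi))=\pi$ and $\pi D_i(\pi)\le\mu_i$.*

*Proof.* Write $\varepsilon=\varepsilon_i$ and $X=X_\varepsilon$. The strictly concave function $f(x,d)-x$ is maximized over $x\ge0$ at $x_d=(\sqrt d-d)_+$. Its shortfall from the maximum is

$$L(x,d)=\begin{cases}(x+d-\sqrt d)^2/(x+d),&d\le1,\\ x-x/(x+d),&d\ge1.\end{cases}$$

Solving a quadratic shows that $X(d)$ is the solution of $L(x,d)=\varepsilon$ to the right of $x_d$. Consequently,

$$x\le X(d)\iff f(s,d)-s\le f(x,d)-x+\varepsilon\ \text{ for all }0\le s<x.\tag{7}$$

Indeed, both sides hold when $x\le x_d$, and otherwise both say that $L(x,d)\le\varepsilon$.

The function $X$ is continuous on $[0,\infty]$. On $[0,1]$ it is concave in $\sqrt d$. On $[1,\infty]$ it decreases to $\varepsilon$, because $L$ increases with $d$ there. Thus $X$ is unimodal, and its minimum on an interval occurs at an endpoint. Also, since $\varepsilon\le\gamma<0.1$,

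$$\varepsilon\le X\le\tfrac14+\tfrac12\big(\varepsilon+\sqrt{\varepsilon^2+4\varepsilon}\big)<1.$$

The ratio $X(d)/d$ is strictly decreasing: on $(0,1]$ this follows term by term from the formula, and on $[1,\infty)$ it follows because $X$ decreases. An endpoint $a_i=0$ or $b_i=\infty$ contributes $\varepsilon\mu_i/\pi$ to (4). Hence $D_i$ is a continuous decreasing bijection and $\pi D_i(\pi)\le\mu_i$.

Finally, apply (7) with $x=\pi\rho/\mu_i$ and $d=\pi\Delta/\mu_i$ for every $\Delta$ in the page's interval. By the scale invariance of $f$ and the unimodality of $X$,

$$\mu_iP_i(\rho)\ge\pi\iff\rho\le D_i(\pi).$$

Since $D_i$ is strictly decreasing, $\mu_iP_i$ is its inverse. ∎

*Proof of Theorem 3.1.* (a) If $K_i=1$, then $D_i(\pi)=(\sqrt{\mu_i\Delta_i/\pi}-\Delta_i)_+$, which is the exact maximizer of $\mu_if(\rho,\Delta_i)-\pi\rho$. Together with Lemma 3.5, this shows that every demand is continuous and nonincreasing, with limits $\infty$ and $0$. So the $\theta_h$ exist.

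The sum in line 2 equals $\sum_h\min\{R_h,\sum_{i\in S_h}D_i(\lambda)\}$. It is at least $R$ for small $\lambda$ and tends to 0 for large $\lambda$. Hence $\lambda$ exists and $\vec\rho\in Q$.

The budget is saturated, and so is each host with $\theta_h>\lambda$. For any $\vec\sigma\in Q$, therefore,

$$\sum_i\pi_i\sigma_i\le\lambda R+\sum_{h:\,\theta_h>\lambda}(\theta_h-\lambda)R_h=\sum_i\pi_i\rho_i.\tag{8}$$

By Lemmas 3.3–3.5, or directly when $K_i=1$,

$$\mu_i\,[f(\sigma_i,\Delta_i)-f(\rho_i,\Delta_i)]-\pi_i(\sigma_i-\rho_i)\le\mu_i\Gamma(K_i).\tag{9}$$

Summing (9) and using (8) proves (a).

(b) By Lemma 3.4, some interval of ratio $K$ admits a configuration (5) with $T\ge\Gamma(K)-\delta/2$. Take $n$ pages of importance 1 with this interval, budget $R=nx$, and no finite politeness constraint. Assign $g$ to a uniformly random set of $\ell=\lfloor pn\rfloor$ pages, and $\tilde g$ to the rest.

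By concavity and monotonicity, any schedule has expected value at most $\ell g(x)+(n-\ell)\tilde g(x)$. An informed crawler can afford rate $r$ on the first set and rate $s$ on the second. The expected loss is thus at least $nT-2$, and some assignment attains this much. Take $n\ge4/\delta$. ∎

### 3.4 The Heuristic and Its Optimality

Algorithm 1 contains PoliteImportanceCrawl as a special case, which lets us analyze that heuristic on all inputs.

**Theorem 3.6.** *Fix any importances, hosts and constraints.*

*(a) For every $\vec\Delta$, we have $\mathrm{Loss}(\vec\rho^{\,\circ};\vec\Delta)\le\gamma M$.*

*(b) If the value ratios $\mu_i/\Delta_i$ of the pages outside a set $E$ are within a factor $K$ of each other, then*

$$\mathrm{Loss}(\vec\rho^{\,\circ};\vec\Delta)\le\Gamma(K)\sum_{i\notin E}\mu_i+\sum_{i\in E}\mu_i.$$

*(c) Every $\vec\rho\in Q$ satisfies*

$$\sup_{\vec\Delta}\mathrm{Loss}(\vec\rho;\vec\Delta)\ \ge\ \gamma M+\gamma\sum_i\mu_i\min\Big\{1,\frac{(\rho_i-\rho_i^\circ)^2}{\rho_i\rho_i^\circ}\Big\}-\sum_h\max_{i\in S_h}\mu_i,$$

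*where the minimum is 1 if $\rho_i=0$.*

Proposition 2 of [10] is the case $K=1$, $E=\emptyset$ of (b). When the last sum in (c) is $o(M)$, the best guarantee without change rates is $(\gamma-o(1))M$, whatever the politeness constraints are. Any schedule achieving $(\gamma+o(1))M$ must then have $\rho_i=(1+o(1))\rho_i^\circ$ outside a set of importance $o(M)$. Choosing the rates at random does not help, because $F$ is concave.

*Proof.* Run Algorithm 1 with intervals $[a\mu_i,b\mu_i]$. By (4), $D_i=\mu_iD$ for one function $D$. The output is $\rho_i=\mu_i\min\{D(\lambda),R_h/M_h\}$, which equals $\rho_i^\circ$ by (1).

(a) Take $a=0$ and $b=\infty$, and apply Theorem 3.1(a). In this case $\pi_i=\gamma\mu_i/\rho_i^\circ$, so (8) also gives

$$\sum_i\mu_i\,\sigma_i/\rho_i^\circ\le M\qquad\text{for all }\vec\sigma\in Q.\tag{10}$$

(b) For $1<K<\infty$, choose $a$ and $b=Ka$ so that the intervals are correct outside $E$. Then (9) holds outside $E$. For $i\in E$, its left side is at most $\mu_i$ if $\sigma_i\ge\rho_i$, and at most $\pi_i\rho_i\le\mu_i$ otherwise. Sum and use (8). For $K=1$, let $K\downarrow1$.

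(c) For $r\ge1$ and $\rho>0$, differentiation gives

$$\max_{\Delta>0}\,[f(r\rho,\Delta)-f(\rho,\Delta)]=H(r):=\frac{\sqrt r-1}{\sqrt r+1},\tag{11}$$

attained at $\Delta=\rho\sqrt r$. Put $H(\infty)=1$ and $z_i=\rho_i^\circ/\rho_i\in(0,\infty]$. Assign each page a boosted rate $\tau_i$, a weight $p_i$ and a gain $e_i$:

$$(\tau_i,p_i,e_i)=\begin{cases}(\varphi^2\rho_i,\ z_i/\varphi^2,\ \varphi^{-3}),&z_i\le\varphi^2,\\ (\rho_i^\circ,\ 1,\ H(z_i)),&z_i>\varphi^2.\end{cases}$$

Then $p_i\tau_i=\rho_i^\circ$. Since $H(\varphi^2)=\varphi^{-3}$, a suitable $\Delta_i$ makes $f(\tau_i,\Delta_i)-f(\rho_i,\Delta_i)$ equal to $e_i$. If $\rho_i=0$, this holds in the limit $\Delta_i\to0$.

On each host, consider the fractional knapsack problem with sizes $\tau_i$, values $\mu_ie_i$ and capacity $\sum_{i\in S_h}\rho_i^\circ$. The weights $p_i$ are feasible, and some optimal solution has at most one fractional item. Discard that item.

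Crawl the selected pages at rates $\tau_i$ and the others at rate 0. This schedule is feasible, since it loads no host more than $\vec\rho^{\,\circ}$ does. Sending the unselected pages' change rates to infinity gives

$$\sup_{\vec\Delta}\mathrm{Loss}(\vec\rho;\vec\Delta)\ge\sum_i\mu_ip_ie_i-\sum_h\max_{i\in S_h}\mu_i.$$

By (10), $\sum_i\mu_i/z_i\le M$. It therefore suffices to prove

$$p_ie_i+\gamma/z_i\ge2\gamma+\gamma\min\{1,\ z_i+1/z_i-2\}.$$

If $z_i\le\varphi^2$, this follows from $p_ie_i=\gamma z_i$. For $z\ge\varphi^2$, the function $H(z)+\gamma/z$ is increasing, because $H'(z)\ge1/(4z^{3/2})>\gamma/z^2$. Its value at $\varphi^2$ is $\gamma(\varphi^2+\varphi^{-2})=3\gamma$, which covers the other case. ∎

The loss is smaller when the index is either mostly fresh or mostly stale. Define

$$\psi(t)=\begin{cases}\big(2t/(1+t)\big)^2,&0\le t\le\varphi^{-3},\\ t-\gamma,&t\ge\varphi^{-3}.\end{cases}$$

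**Theorem 3.7.** *Let $wM$ be the value of PoliteImportanceCrawl and $vM$ the optimal value. Then*

$$w\ge\psi(v)\qquad\text{and}\qquad1-v\ge\psi(1-w).$$

*For each $v\in(0,1)$, if $w$ is the least value satisfying both inequalities, then $(v,w)$ is a limit of pairs attained by instances.*

A crawler can thus bound the benefit of learning all $n$ change rates from a single number, its own freshness $w$.

*Proof.* On its first piece, $\psi'(t)=8t/(1+t)^3$ increases from 0 to 1, and the two pieces meet at the value $\varphi^{-4}$. Hence $\psi$ is convex, and each tangent has the form $\alpha t-\beta$ with $0\le\alpha\le1$ and $\beta\ge0$.

For $q,q'\in(0,1)$, define the odds ratio $r=\frac{q'(1-q)}{q(1-q')}$, and put $V=q'/r$. Then $r+1/q=1+1/V$, so AM–GM gives

$$\frac qr\ge\frac4{(r+1/q)^2}=\Big(\frac{2V}{1+V}\Big)^2.$$

We also have $q'-q\le\gamma r$. This is trivial for $r\le1$. For $r>1$, it follows from (11), since $H(r)/r\le\gamma$ by (3) with $s=r^{-1/2}$. Together, these bounds give $q/r\ge\psi(V)$.

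The pair $(1-q',1-q)$ has the same odds ratio as $(q,q')$. For every tangent, therefore,

$$q\ge\alpha q'-\beta r,\qquad 1-q'\ge\alpha(1-q)-\beta r.$$

Both inequalities remain true when $q'=r=0$.

Apply them to $q=f(\rho_i^\circ,\Delta_i)$ and $q'=f(\sigma_i,\Delta_i)$, where $\vec\sigma$ is optimal. Here $r=\sigma_i/\rho_i^\circ$. Averaging with weights $\mu_i/M$ and using (10) gives $w\ge\alpha v-\beta$ and $1-v\ge\alpha(1-w)-\beta$. Choose the tangents at $v$ and at $1-w$, respectively.

For sharpness, take $n\to\infty$ pages of importance 1, with $R=n$ and no finite politeness constraint. A fraction $1/r$ of the pages has change rate $d$, and the informed crawler gives these pages a rate approaching $r$. Each other page is either *volatile* ($\Delta\to\infty$) or *static* ($\Delta\to0$). Static pages can be kept fresh with a vanishing budget. Three families result:

- With $r\ge\varphi^2$, $d=r-1$ and the rest volatile, $(v,w)=\big(\frac1{2r-1},\frac1{r^2}\big)$.
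- With $r=\varphi^2$, $d=\varphi$ and the rest mixed, $w=v-\gamma$, and $v$ ranges over $[\varphi^{-3},1-\varphi^{-4}]$.
- With $r\ge\varphi^2$, $d=r/(r-1)$ and the rest static, $(1-v,1-w)=\big(\frac1{r^2},\frac1{2r-1}\big)$.

In each family the informed crawler makes one of the two inequalities an equality, so it is optimal in the limit. The families cover all $v\in(0,1)$. ∎

### 3.5 Implementation Considerations

Lines 1 and 2 of Algorithm 1 solve monotone scalar equations. One bisection step takes $O(n)$ arithmetic operations across all hosts, and no sorting is needed. Theorem 3.1 assumes exact roots. By concavity, feasible rates that are at least $1-\delta$ times the exact ones lose at most a further $\delta M$.

A deployed crawler may also face overlapping host and IP constraints, or space its requests evenly. The reduction to pairs applies to these settings too.

**Theorem 3.8.** *Let $Q\subset[0,\infty)^n$ be any compact convex set containing a strictly positive point. Suppose page $i$'s freshness curve is an unknown member of a family $\mathcal G_i$ with $\kappa(\mathcal G_i)\le\varepsilon_i$, where $\varepsilon_i>0$. Define $P_i$ by (6). Then*

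$$U(\vec\rho)=\sum_i\mu_i\int_1^{\rho_i}P_i(x)\,dx$$

*is concave and has a maximizer on $Q$, and any maximizer loses at most $\sum_i\mu_i\varepsilon_i$. If all pages share a family $\mathcal G$, no bound $cM$ with $c<\kappa(\mathcal G)$ is achievable across instances.*

*Proof.* Shifting $s$ and $x$ to the right by the same amount cannot increase the quotient in (6). So $P_i$ is nonincreasing and $U$ is concave. Since $\varepsilon_i/x\le P_i(x)\le(1+\varepsilon_i)/x$, the function $U$ tends to $-\infty$ on $Q$ as any coordinate tends to 0. It therefore attains its maximum, and only at strictly positive points.

To see that $P_i$ is continuous, write

$$xP_i(x)=\inf_{g\in\mathcal G_i,\ 0\le t<1}\frac{g(x)-g(tx)+\varepsilon_i}{1-t}.$$

Concavity gives $xg'(x)\le1$, so each numerator is 2-Lipschitz in $\ln x$. Each is also at least $\varepsilon_i$. Hence $\ln(xP_i(x))$ is Lipschitz in $\ln x$.

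At a maximizer, first-order optimality now gives $\sum_i\mu_iP_i(\rho_i)(\sigma_i-\rho_i)\le0$ for all $\vec\sigma\in Q$. Summing Lemma 3.3 with weights $\mu_i$ proves the upper bound. The proof of Theorem 3.1(b) applies to any configuration (5) and gives the lower bound. ∎

For example, the family of *all* freshness curves has pair gap at most $1/4$, because $p\le x/r$ and $g(r)-g(x)\le1-x/r$. With $\varepsilon=1/4$, its price function is $P(x)=1/(4x)$. Under host constraints, (10) then shows that $\vec\rho^{\,\circ}$ maximizes $U$.

Now suppose a page last changed $t$ time units ago. It is fresh with probability $1-e^{-\rho t}$ under Poisson crawling, and $\min\{1,\rho t\}$ under evenly spaced crawling with a uniformly random phase. Averages of these functions are freshness curves. In either crawling mode, PoliteImportanceCrawl's rates are therefore within $M/4$ of the best fixed rates for *arbitrary* change processes independent of the crawls.

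## 4 RELATED WORK

Cho and Garcia-Molina [6] studied the freshness objective and showed that, for equally important pages, uniform crawling beats crawling in proportion to change rates. Azar et al. [2] computed the optimal Poisson schedule. Kolobov et al. [10] added politeness constraints and proved the uniform-value-ratio result that prompted this work. Algorithm 1 has the same price structure as their Lagrangian. Its demand function is what is new.

The closest quantitative result we know is the sensitivity lemma of Upadhyay et al. [12]. Without politeness constraints, it bounds the loss from optimizing with estimates $\hat\Delta_i$ by

$$\sum_i\mu_i\frac{(\hat\Delta_i-\Delta_i)^2}{\hat\Delta_i\min\{\hat\Delta_i,\Delta_i\}}.$$

This is useful for small errors, but already equals $M$ when all $\Delta_i=2\hat\Delta_i$. Theorem 3.1 uses a different schedule, allows politeness constraints, and is sharp at every level of uncertainty. That paper and [9] also study learning over time. Our lower bounds concern a fixed state of knowledge and do not limit what continued learning can achieve.

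Several of our tools are classical. Inequality (10) is Kelly's weighted proportional fairness condition [8]. Bell and Cover [3] used the analogous inequality to show that log-optimal portfolios solve a broad class of games, an idea close in spirit to Theorem 3.6(a). Lemma 3.3 constructs a common $\varepsilon$-supergradient in the sense of [5], using the one-dimensional step of the Hahn–Banach argument. The knapsack rounding goes back to Dantzig [7].

Boutilier et al. [4] compute minimax-regret allocations for partially elicited utilities. Anderson and Zachary [1] discuss when minimax-regret decisions are determined by few scenarios. We know of no earlier derivation of $\Gamma(K)$, or of an unconditional guarantee for PoliteImportanceCrawl.

## 5 NUMERICAL EVALUATION

We report no crawl experiments. This section evaluates the bounds and compares them with the practice of treating estimates as exact. Maximizing (2) numerically gives:

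| Uncertainty $K$ | 1 | 2 | 4 | 10 | 16 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Worst-case loss $\Gamma(K)$ | 0 | 1.56% | 3.86% | 6.28% | 7.13% | 8.65% | 9.02% |

**Moderate uncertainty.** Take two pages of importance 1, with $R=1$, no finite politeness constraint, and intervals $[1/4,4]$ and $[1,16]$. Given the geometric midpoints $(1,4)$, PoliteBinaryLambdaCrawl returns $(1,0)$, where both marginal values equal $1/4$. If the true rates are $(4,1)$, this schedule has value $1/5$, whereas $(0,1)$ has value $1/2$. The difference is 15% of $M$. RobustLambdaCrawl loses at most about 7.13% on these intervals, and discarding the estimates altogether loses at most 9.02%.

**Large uncertainty.** Take $n$ pages of importance 1, with $R=1/4$, $K=n^4$ and no finite politeness constraint. One interval has geometric midpoint $1/4$, and the others have midpoint 1. Optimizing for the midpoints spends the whole budget on the first page, for a value of at most 1. If the other pages actually change at rate $n^{-2}$, dividing the budget equally among them has value at least $n-5$. The loss is therefore at least $(1-6K^{-1/4})M$, while RobustLambdaCrawl's loss never exceeds $\gamma M$.

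## 6 CONCLUSION

For fixed Poisson crawl schedules under politeness constraints, knowing all Poisson change rates is worth at most a fraction $\varphi^{-5}$ of the total importance. Knowing each to within an interval of ratio $K$ leaves a worst-case loss of exactly $\Gamma(K)$. RobustLambdaCrawl attains these bounds, and its two extreme cases return the schedules of the two algorithms in [10].

For finite $K$, its optimality is a worst-case statement across instances, and a particular collection of intervals may admit a better schedule. Finding that schedule with comparably simple computations, and choosing which intervals to narrow by exploration, are questions for future work.
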